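# A Convergence Law for the Domination Number of Spherical and Polyhedral Proximity Catch Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceyhan and Priebe (2005) replaced the class cover catch digraph by a digraph built from triangles, because the asymptotic distribution of its domination number appeared intractable beyond one dimension. We prove that a limiting distribution exists for a class of digraphs that contains both. The data are $n$ uniform points on a finite union of polytopes in $\mathbb R^d$. The proximity map is any fixed semialgebraic map whose regions are unions of boundedly many polytopes and polyhedral pieces of balls. In general the limit may take the value $\infty$. It is finite for the class cover catch digraph, in every dimension and for every fixed finite set of non-target points. We compute the limit for this digraph on simplices whose interior contains the circumcenter and on obtuse triangles, and for the central similarity digraph on a triangle.

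## 1 Introduction

A set of vertices of a digraph is *dominating* if every vertex outside it receives an arc from it. The *domination number* is the least size of such a set. A *proximity map* $N$ on $\Omega\subset\mathbb R^d$ assigns a region $N(x)$ to each $x\in\Omega$. Given a sample $\mathcal X_n=\{X_1,\dots,X_n\}$, the *proximity catch digraph* has an arc from $X_i$ to $X_j$ when $X_j\in N(X_i)$. We write $\gamma_n$ for its domination number. Throughout, the $X_i$ are independent and uniform on $\Omega$, the map $N$ does not depend on $n$, and $|A|$ is the volume of a region $A$.

The *uncovered region* of $x=(x_1,\dots,x_k)$ is
$$U(x)=\Omega\setminus\big(N(x_1)\cup\dots\cup N(x_k)\big).$$
For $n\ge k$, we have $\gamma_n\le k$ exactly when some $k$ sample points leave no other sample point in their uncovered region.

In tests of segregation and association, $N$ is built from a finite set $\mathcal Y$ of points of a second class. Priebe et al. (2001) used the largest open ball about $x$ that avoids $\mathcal Y$, and found the law of $\gamma_n$ for $d=1$. Ceyhan and Priebe (2005) regarded this map and its arc-slice variant as intractable for $d\ge2$. They designed the $r$-factor map, whose planar limit law they could calculate, and left the central similarity map as an open problem. We show that $\gamma_n$ has a limit law for all of these maps in all dimensions.

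## 2 A Class of Proximity Maps and Their Uncovered Regions

Let $\Omega$ be a finite union of $d$-dimensional convex polytopes. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. We call $N$ *elementary* if the following two conditions hold.

1. The set $\{(x,z)\in\Omega^2:z\in N(x)\}$ is semialgebraic.
2. There is a constant $b$ such that each $N(x)\cap\Omega$ is, up to a null set, a union of at most $b$ pieces. Each piece is an intersection of at most $b$ half-spaces and at most one Euclidean ball.

For any finite nonempty $\mathcal Y$, the *spherical map* $N_S(x)=B(x,\min_{\mathsf y\in\mathcal Y}\|x-\mathsf y\|)$ is elementary. Its digraph is the *class cover catch digraph*.

Now let $T$ be a simplex with vertex set $\mathcal Y=\{\mathsf y_0,\dots,\mathsf y_d\}$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$. The following maps are also elementary.

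- The *arc-slice map* is $N_{AS}(x)=N_S(x)\cap T$.
- The *$r$-factor map* sends $x$ to $\{z\in T:1-\lambda_j(z)\le r(1-\lambda_j(x))\}$, where $j$ is the first index that maximizes $\lambda_j(x)$.
- The *central similarity map* is $N_{CS}^\tau(x)=\{z\in T:\lambda_j(z)\ge\lambda_j(x)-\tau\min_i\lambda_i(x)\text{ for all }j\}$.

They remain elementary when applied cell by cell in a Delaunay tessellation. Besides semialgebraicity, we need one geometric property of such maps.

**Proposition 1:** Let $N$ be elementary and fix $k$. There is a $q$ such that, for every $x\in\Omega^k$, the region $U(x)$ is covered up to a null set by $q$ closed, possibly degenerate simplices in $\Omega$, each of volume at most $2^d|U(x)|$.

**Proof:** Cut $\Omega$ along the hyperplanes that bound the pieces of the $N(x_i)$, and along the radical hyperplanes of all pairs of balls. This gives boundedly many convex polytopes $P$ of bounded complexity. On each of them, the powers of a point with respect to the balls are in a fixed order. Hence, up to a null set, $U(x)\cap P$ is empty, or is $P$, or is $P$ minus a single ball.

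In the last case take the ball to be $B(0,\rho)$. For each vertex $v$ of $P$, put $P_v=\{z\in P:\langle v,z\rangle\ge\rho^2\}$. If $z\in P$ and $\|z\|\ge\rho$, then $z\in P_v$ for a vertex $v$ that maximizes $\langle\cdot,z\rangle$. Conversely, $z\in P_v$ implies $\|(v+z)/2\|^2\ge\langle v,z\rangle\ge\rho^2$. Therefore $|P_v|\le2^d|P\setminus B(0,\rho)|$. Triangulating the polytopes gives the result. ∎

## 3 Null Distribution of the Domination Number

Let $\mathcal W\subset(\mathbb R^d)^k$ be bounded and semialgebraic, and let $U(x)$, $x\in\mathcal W$, be any semialgebraic family of subsets of a fixed cube. A *witness* in a point configuration is a tuple $x\in\mathcal W$ of distinct points of the configuration such that no other point lies in $U(x)$. Let $\eta_s$ be a Poisson process of intensity $s$ on $\mathbb R^d$.

**Theorem 1:** Suppose that there are $q$ and $C$ such that each $U(x)$ is covered, up to a null set, by $q$ closed simplices in the cube, each of volume at most $C|U(x)|$. Then the probability $p(s)$ that $\eta_s$ contains a witness converges as $s\to\infty$.

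**Proof:** See Appendix. ∎

The proof transports a witness from one large intensity to every much larger one. Some parts of a witness have few possible positions. We reveal all candidates for these parts and couple them across intensities. The remaining parts have unboundedly many possible positions, and we find them afresh by a second moment argument. Resolution of singularities shows that no third behavior occurs.

**Theorem 2:** (Convergence Law) Let $\Omega$ be a finite union of $d$-dimensional polytopes and let $N$ be elementary. Then $\gamma_n$ converges in distribution on $\{1,2,\dots\}\cup\{\infty\}$. For the class cover catch digraph with any fixed finite nonempty $\mathcal Y\subset\mathbb R^d$, the limit is finite.

**Proof:** Fix $k$ and put $p_n=\mathbf P(\gamma_n\le k)$. A dominating set also dominates every subsample that contains it, so
$$p_{n'}\ge p_n-k(n-n')/n\qquad(n'\le n).$$
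Hence $p_n$ lies, up to $o(1)$, between the corresponding probabilities for Poisson samples of mean sizes $n+n^{2/3}$ and $n-n^{2/3}$. These have a common limit by Proposition 1 and Theorem 1.

Finiteness follows from the known cone bound (cf. DeVinney and Priebe (2006)). Split the Voronoi cell of each $\mathsf y$ by finitely many cones of angular diameter less than $\pi/3$. In each part, the sample point farthest from $\mathsf y$ dominates the others. ∎

Theorem 2 also applies under the segregation and association alternatives of Ceyhan and Priebe (2005), since these are uniform distributions on finite unions of polygons.

We next compute some of the limits. For a simplex $T$, put $e_{ij}=\|\mathsf y_i-\mathsf y_j\|^2$. Let $E_0,\dots,E_d$ be independent standard exponential variables, and define
$$A_i=\Big(E_i\prod_{j\ne i}e_{ij}\Big)^{1/d},\qquad \pi(T)=\mathbf E\exp\Big(-\frac{\sum_j\prod_{i\ne j}A_i}{2^d\,d!\,|T|^2}\Big).$$

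**Theorem 3:** Let $\Omega=T$, let $\mathcal Y$ be its vertex set, and let $N$ be $N_S$ or $N_{AS}$. If the circumcenter lies in the interior of $T$, then
$$\mathbf P(\gamma_n=2)\to\pi(T),\qquad \mathbf P(\gamma_n=1)\to1-\pi(T).$$
If $T$ is an obtuse triangle, then $\gamma_n\to2$ in probability.

**Proof:** See Appendix. ∎

For $d=1$ we recover the value $\pi(T)=4/9$ of Priebe et al. (2001). For an equilateral triangle, $\pi(T)=\mathbf E\exp\big(-\tfrac23\sum_{i<j}\sqrt{E_iE_j}\big)$.

**Theorem 4:** For $N_{CS}^\tau$ on a triangle, $\gamma_n$ tends in probability to $\infty$ if $0<\tau<1$, to $3$ if $\tau=1$, and to $1$ if $\tau>1$.

**Proof:** See Appendix. ∎

## 4 The Multiple Triangle Case

Let $\mathcal Y\subset\mathbb R^2$ be fixed, with Delaunay triangles $T_1,\dots,T_J$, and let $\Omega$ be its convex hull. Construct the arc-slice map in each triangle from the three vertices of that triangle.

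**Corollary 1:** Suppose that no $T_j$ is right-angled. Then $\gamma_n$ converges in distribution to $J+\sum_jB_j$, where the $B_j$ are independent Bernoulli variables. The mean of $B_j$ is $\pi(T_j)$ if $T_j$ is acute and $1$ if it is obtuse.

**Proof:** Given the numbers of points in the triangles, the $J$ subdigraphs are independent. These numbers tend to infinity, so Theorem 3 applies to each. ∎

Asymptotic critical values for the arc-slice domination number can therefore be computed for fixed $J$, without a normal approximation.

## 5 Discussion

The closest earlier limit laws in the plane are those of Ceyhan and Priebe (2005, 2007) for the $r$-factor family. They rest on the fact that a minimum dominating set can be chosen among three extreme points. Theorem 2 needs no description of the minimum dominating sets. Ceyhan (2009) studies bounds for several proximity maps. When $\mathcal Y$ grows in proportion to $n$, Xiang and Wierman (2009) prove a central limit theorem on the line, and Ceyhan et al. (2021) prove laws of large numbers in higher dimensions. We do not treat that regime.

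Theorem 1 concerns statements of the form "there exist $k$ points such that for all points ...". Convergence is not automatic for properties of this general kind. Haber et al. (2026) show that some first-order properties of random geometric graphs on a torus have no limiting probability.

Several ideas in the proof come from elsewhere. The division of a witness into two kinds of parts is modeled on the rigid and safe extensions of Shelah and Spencer (1988). The use of resolution of singularities to extract powers and logarithms from degenerating volumes is classical; see, for instance, Boucksom and Jonsson (2017). Lemma 2 uses the Harris lower bound familiar from Janson (1990).

Theorem 2 gives neither a rate nor a closed form for the limit. We do not know whether the covering condition in Theorem 1 can be removed. It excludes, for example, regions of area $\varepsilon\log(1/\varepsilon)$ under a hyperbola.

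## 6 Appendix

### Proof of Theorem 1

Replace $U(x)$ by its interior with $x_1,\dots,x_k$ removed, and delete from $\mathcal W$ the tuples with repeated points. This does not change $p(s)$. For each $x$, choose semialgebraically a cover that minimizes the largest volume. We obtain simplices with bounded semialgebraic vertices such that
$$U(x)\subset S_1(x)\cup\dots\cup S_q(x),\qquad |S_j(x)|\le C|U(x)|.$$

The *mass* of $D\subset(\mathbb R^d)^m$ at intensity $s$ is $s^m|D|$. For a set of indices $I$, we write $x_I$ for the corresponding subtuple and $|I|$ for its length. We use the multivariate Mecke formula freely (Last and Penrose (2017)).

#### Step 1: Tools from geometry

*Volume bounds.* Let $F$ range over a family of $C^1$ maps into $\mathbb R^b$, and let $B\subset[-R,R]^a$, $R\ge1$, range over a family of subsets of their domains. Suppose that both families are definable in the real field with exponentiation. By a *minor* of $F$ we mean a $b\times b$ minor $M$ of its derivative. There is a $C$, depending only on the families, such that for Borel $A$ and $\lambda>0$,
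$$|\{v\in B:F(v)\in A,\ |M(v)|\ge\lambda\}|\le CR^a|A|/\lambda,\tag{1}$$
$$|F(B)|\le CR^a\max_M\sup_B|M|.\tag{2}$$

Both bounds follow from o-minimality (Wilkie (1996), van den Dries (1998)); compare Yomdin and Comte (2004). For (1), fix the variables that are not differentiated in $M$ and apply the area formula. The number of nondegenerate preimages of a point is uniformly bounded. For (2), take a definable subset of $B$ that is mapped bijectively onto $F(B)$. It has dimension at most $b$, and its $b$-dimensional measure is $O(R^b)$ by the Cauchy–Crofton formula.

*Cell decomposition* (Chazelle et al. (1991); Chernikov et al. (2020), Section 2). There is a finite list of semialgebraic formulas with the following property. For every finite nonempty $Z\subset\mathbb R^d$, each $x\in\mathcal W$ lies in a set that is defined by one of these formulas with parameters from $Z$, and on which $Z\cap U(\cdot)$ is constant.

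*Local uniformization* (Hironaka (1964)). Let $F$ be a finitely generated extension of a field $K$ of characteristic zero. Let a valuation ring of $F$ containing $K$ be given, together with finitely many of its nonzero elements. Then the valuation ring dominates a regular local ring, essentially of finite type over $K$ and with fraction field $F$, in which each given element is a unit times a monomial in one regular system of parameters.

#### Step 2: Two lemmas on Poisson processes

A family of random tuples $\xi_s$ is *diffuse* if, for every $b$, we have $\mathbf P(\xi_s\in A)\to0$ as $s\to\infty$, uniformly over sets $A$ of mass at most $b$.

**Lemma 1:** Let $\xi_s,\xi_s'$ be independent and identically distributed in $W(s)\subset(\mathbb R^d)^m$. For $x\in W(s)$, let $H_1(s,x),\dots,H_l(s,x)\subset\mathbb R^d$ be measurable families of sets of mass at most $R$. Suppose that every nonempty subtuple of $\xi_s$ is diffuse, and that the mass of each $H_j(s,\xi_s)\cap H_j(s,\xi_s')$ tends to $0$ in probability. Then, with probability tending to $1$, $\eta_s$ contains a tuple $x\in W(s)$ such that no other point of $\eta_s$ lies in $H(x)=\bigcup_jH_j(s,x)$.

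**Proof:** Apply the Cauchy–Schwarz inequality to the functions $z\mapsto\mathbf P(z\in H_j(s,\xi_s))$. It shows that the mass of $H(\xi_s)\cap H(\xi_s')$ also tends to $0$ in probability.

Let $\rho$ be the density, with respect to mass, of the absolutely continuous part of the law of $\xi_s$. Let $\rho_I$ be its marginals for nonempty $I$. Fix $\delta>0$, and let $\tilde\rho$ be $\rho$ restricted to the set where all $\rho_I\le\delta$. The set $\{\rho_I>\delta\}$ has mass at most $1/\delta$, so diffuseness gives $\int\tilde\rho\to1$.

Let $\Sigma$ be the sum of $\tilde\rho(x)e^{s|H(x)|}$ over the tuples of distinct points with the desired property. Then $\mathbf E\Sigma\to1$. Separating disjoint from overlapping pairs of tuples gives
$$\mathbf E\Sigma^2\le\mathbf Ee^{s|H(\xi_s)\cap H(\xi_s')|}+C_m\delta e^{2lR}=1+o(1)+C_m\delta e^{2lR}.$$
Now use $\mathbf P(\Sigma>0)\ge(\mathbf E\Sigma)^2/\mathbf E\Sigma^2$ and let $\delta\to0$. ∎

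An *exploration* of $\eta_s$ has $L$ steps. At step $i$ it selects, as a function of the earlier answers, a family $D_i$ of $m_i$-point subsets of $\mathbb R^d$. Here $1\le m_i\le k$, and $D_i$ is disjoint from $D_1,\dots,D_{i-1}$. The answer lists the members of $D_i$ that consist of points of $\eta_s$ not found at earlier steps. We call these members *blocks*, and we call the sequence of answers the *transcript*. Let $Z$ be the union of the blocks, and let $V\subset\mathbb R^d$ be the union of the $D_i$ with $m_i=1$.

In the *ideal* exploration, answer $i$ is instead a fresh Poisson process on $D_i$, whose intensity is mass divided by $m_i!$. Let $\eta_s'$ be an independent copy of $\eta_s$.

**Lemma 2:** Suppose that each $D_i$, viewed as a set of ordered tuples, has mass at most $R$, where $R\ge1$. Suppose also that almost every section obtained by fixing some but not all of the points has mass at most $\theta\le1$. Put $\epsilon=C(LR)^C\theta$ for a suitable $C=C(k)$.

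(a) The real and ideal transcripts are within total variation distance $\epsilon$.

(b) Let $\mathcal G$ be a set of transcripts for each of which $Z\cup(\eta_s'\setminus V)$ has a witness with probability at least $1-\delta$. Then $p(s)\ge\mathbf P_{\rm ideal}(\mathcal G)-\epsilon-\delta e^{LR}$.

(c) Given a real transcript with disjoint blocks, the expected number of tuples of distinct unfound points in any set is at most the mass of that set.

**Proof:** Call an ideal transcript *consistent* if exploring $Z$ alone reproduces it. Exploring $Z\cup\eta_s'$ then reproduces it exactly on the following event $\mathcal E$: no member of any $D_i$ consists of at least one point of $\eta_s'$ together with points, possibly none, found at steps $\ge i$. Let $\Lambda\le LR$ be the total intensity of the ideal answers. The Mecke formula gives, for $f\ge0$,
$$\mathbf E[f(\text{transcript},\eta_s\setminus Z);\text{ blocks disjoint}]=\mathbf E_{\rm ideal}[e^\Lambda f(\text{transcript},\eta_s');\text{ consistent},\ \mathcal E].\tag{3}$$
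The event $\mathcal E$ is decreasing. By the Mecke formula, conditioning on it can only lower expected numbers of tuples. This proves (c).

Let $g(a)$ be the probability of $\mathcal E$ when $\eta'$ has intensity $as$, and let $\mu(a)$ be the expected number of subsets of $\eta'$ that violate $\mathcal E$. The same monotonicity gives $-g'\le g\mu'$, so $g(1)\ge e^{-\mu(1)}$. Since $\mu(1)\le\Lambda+CL(1+\#Z)^k\theta$, we obtain
$$e^\Lambda\,\mathbf P(\mathcal E\mid\text{transcript})\ge1-CL(1+\#Z)^k\theta.\tag{4}$$
In the ideal exploration, $\#Z/k$ is dominated by a Poisson variable of mean $LR$.

Inconsistency requires a member of some $D_i$ that is not a block of step $i$ but is made of points found at steps $\ge i$. Consider a latest block that this member meets. There are two cases.

- The member also meets other blocks. Given these, part or all of the latest block must lie in a section of $D_i$. At each step, the expected number of such blocks is $O(\theta)$.
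- The member lies within that block. It is then a proper part, because the $D_i$ are disjoint. At each step, the expected number of such blocks is $O(R\theta)$.

Summing over the steps and the other points bounds the probability of inconsistency by $C(LR)^C\theta$. Now (3) and (4) give (a). They also give (b), since $\eta_s'\cap V=\emptyset$ on $\mathcal E$. ∎

#### Step 3: Two scales

Pass to a countably saturated nonstandard extension. Fix an infinite $t\in{}^*\mathbb R$ for which $p(t)$ is infinitely close to $\limsup p$. It suffices to prove that, for each standard $\varepsilon>0$,
$$p(s)\ge p(t)-\varepsilon\quad\text{for all sufficiently large }s\in{}^*\mathbb R.\tag{5}$$
Transfer then gives $\liminf p\ge\limsup p$.

From now on, "$s\to\infty$", "$O(\cdot)$" and "bounded" refer to $s$ running through ${}^*\mathbb R$ with $t$ fixed. The preceding results apply by transfer. Formulas and lengths of tuples are standard. The abbreviation "a.s." refers to Loeb measure (Loeb (1975)).

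A number is *moderate* if its absolute value is at most $t^\delta$ for every standard $\delta>0$. It is *negligible* if its absolute value is at most $t^{-\delta}$ for some standard $\delta>0$. The moderate numbers form a valuation ring, and the negligible numbers form its maximal ideal. A *unit* is a moderate number that is not negligible.

A *constant field* is a countable real closed subfield $K\subset{}^*\mathbb R$ that consists of moderate numbers and contains the coefficients defining $\mathcal W$, $U$ and the $S_j$. Its nonzero elements are units. The real closure of a field of moderate numbers again consists of moderate numbers. A *$K$-family* is a semialgebraic family $D(s)$ defined over $K$.

Since $t$ exceeds every element of $K$, quantifier elimination gives the following principle.

**(P)** *A first-order statement about $s$ in the language of ordered fields, with parameters in a constant field, has the same truth value for all $s\ge t$.*

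In particular, a $K$-definable function of $s$ that is bounded as $s\to\infty$ is bounded by an element of $K$ for all $s\ge t$. If it tends to $0$, then it is at most $s^{-c}$ for all $s\ge t$, with a standard $c>0$.

A *frame of order $m$* consists of a semialgebraic set $Y$ and a semialgebraic family of maps $a_s$ into $(\mathbb R^d)^m$ that are $C^1$ near $Y$. Put $J_s=s^m|\det Da_s|$. We require that there be a moderate $R$ and a standard rational $c>0$ such that $Y\subset[-R,R]^{dm}$ and, on $Y$ and for all $s\ge t$,
$$0<J_s\le R,\qquad|J_s-J_t|\le t^{-c},\qquad\max_Ms^{|I|}|M|\ge t^c.\tag{6}$$
The last condition is imposed for each nonempty proper subset $I$ of the indices, with $M$ running over the minors of $a_{s,I}$. By (1), the sets $a_s(Y)$ have moderate mass, and almost all of their sections have negligible mass, uniformly in $s\ge t$.

A tuple $x^*$ of $m$ points with finite coordinates is *regular* over $K$ if the following hold.

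- **(R1)** No nonempty subtuple lies in a set $D(t)$ of negligible mass, where $D$ is a $K$-family.
- **(R2)** Every moderate element of the real closure of $K(t,x^*)$ is bounded by an element of $K$.

#### Step 4: Charts and frames

Recall that a *Nash* map is one that is both analytic and semialgebraic.

**Lemma 3:** Let $x^*\in W(t)$ be regular over $K$, where $W$ is a $K$-family. Let $f(s,x)$ be a $K$-definable vector function on $W$ with $f(t,x^*)$ moderate. Then there exist $r\ge1$, a nonzero $\beta\in\mathbb Z_{\ge0}^r$, a bounded connected open set $O$ of dimension $dm+1-r$, a number $\varrho>0$, and Nash maps $\phi,\psi$ near $\bar O\times[-\varrho,\varrho]^r$, all defined over $K$, with these properties.

(a) If $y\in\bar O$, $z\in(0,\varrho]^r$ and $s=z^{-\beta}$, then $\phi(y,z)\in W(s)$ and $f(s,\phi(y,z))=\psi(y,z)$.

(b) We have $x^*=\phi(y^*,z^*)$ and $t=(z^*)^{-\beta}$ for some $y^*\in O$ and $z^*$. Every nonzero polynomial over $K$ takes a unit value at $y^*$. Each $z_i^*$ is $t^{-w_i^*}$ times a positive unit, for a standard $w_i^*>0$.

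**Proof:** Let $Q$ be a nonzero polynomial over $K$. For large standard $C$, the set $\{x:|Q(t,x)|\le t^{-C}\}$ has negligible mass in a fixed cube. By (R1), $(t,x^*)$ is therefore algebraically independent over $K$. Moreover, every nonzero element of $F=K(t,x^*,f(t,x^*))$ lies in absolute value between two standard powers of $t$.

Describe $W$ and the graph of $f$ by the signs of polynomials in $(1/s,x,f)$. Apply local uniformization to the ring of moderate elements of $F$. As the given elements, take the nonzero ones among $1/t$, the coordinates of $x^*$ and $f(t,x^*)$, and the values of those polynomials. We obtain a local ring $A$ with regular parameters $z_1^*,\dots,z_r^*$. These are negligible, and we may take them positive. Let $y^*$ be a lift of a transcendence basis of the residue field of $A$ over $K$.

The ring $A$ is étale over $K(y^*)[z^*]_{(z^*)}$. Hence it is a localization of the ring obtained by adjoining an element $\vartheta$ that satisfies a monic equation $G(y^*,z^*,\vartheta)=0$ with $\partial_\vartheta G$ a unit. Thus $\vartheta$ is within negligible distance of a simple real root of $G(y^*,0,\cdot)$. The implicit function theorem continues this root to a Nash function of $(y,z)$, whose value at $(y^*,z^*)$ is $\vartheta$. Each of the finitely many elements of $A$ in use thereby becomes a Nash function, and the algebraic identities between them persist.

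Since $y^*$ is algebraically independent over $K$, this construction is valid over an open $K$-definable cell containing $y^*$. By (R2) we may shrink the domain to a set $\bar O\times[-\varrho,\varrho]^r$ on which the units of $A$ in use do not vanish. The defining polynomials then keep their signs for $z>0$. Finally, $1/t$ is a positive unit times $(z^*)^\beta$. Absorbing a root of this unit into one of the $z_i$ gives (a) and (b). ∎

*Sampling from a chart.* Let $\sigma$ be a compact rational polytope in $\{w>0:\langle\beta,w\rangle=1\}$, and let $R\in K$, $R>1$. Put
$$B=\bar O\times\big(\beta^\perp\cap[-\log R,\log R]^r\big)\times\sigma,$$
$$\Phi_s(y,v,w)=\phi(y,z),\qquad z_i=s^{-w_i}e^{v_i}.$$
Let $\xi_s$ be the image of a uniform point of $B$. For $s\ge t$ we have $\Phi_s(B)\subset W(s)$. The set swept out by $z$ is defined by inequalities between monomials in $z$, $s$ and $R$, so $\Phi_s(B)$ is a $K$-family.

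Expand a Nash function as $g=\sum_\alpha g_\alpha(y)z^\alpha$. Call $\alpha$ an *exponent* of $g$ if $g_\alpha\not\equiv0$, and call $\langle\alpha,w\rangle$ its *weight*. If all weights are at least $\nu$ on $\sigma$, then $g=O(s^{-\nu})$ on $B$. If the least weight at $w$ is $\nu$, then
$$s^\nu g\to\sum_{\langle\alpha,w\rangle=\nu}g_\alpha(y)e^{\langle\alpha,v\rangle}\ne0\quad\text{for almost every }(y,v).\tag{7}$$
Indeed, distinct exponents of equal weight cannot differ by a multiple of $\beta$, so they give distinct exponentials on $\beta^\perp$.

Every minor $M$ of $\Phi_{s,I}$ has the form $(\log s)^jg(y,z)$, where $g$ is Nash and $j$ is the number of $w$-derivatives. Call $M$ *large* if $g$ has an exponent whose weight is less than $|I|$ throughout $\sigma$, or is at most $|I|$ throughout $\sigma$ with $j\ge1$. In that case $s^{|I|}|M|\to\infty$ almost everywhere by (7). So (1) shows that
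$$\text{if }\Phi_{s,I}\text{ has a large minor, then }\xi_{s,I}\text{ is diffuse.}\tag{8}$$

We now make an *adapted* choice of $\sigma$ and $R$. Let $\mathcal L$ be the smallest rational affine subspace containing $w^*$, and let $\sigma$ be a small rational polytope that is a neighborhood of $w^*$ in $\mathcal L$. A weight that is an integer at $w^*$ is constant on $\mathcal L$. Only finitely many $\alpha$ have weight below a given standard bound near $w^*$. We may therefore assume that each $\langle\alpha,w\rangle-|I|$ has constant sign, possibly zero, on $\sigma$. Then (2) shows that
$$\text{if }\Phi_{s,I}\text{ has no large minor, then }\Phi_{s,I}(B)\text{ has bounded mass.}\tag{9}$$

Let $w$ be the orthogonal projection of $-\log z^*/\log t$ onto $\mathcal L$. Then $w\in\sigma$. The numbers $z_i^*t^{w_i}$ are units, and they are monomials in $z^*$ and $t$ with rational exponents. By (R2), we can choose $R$ so that $x^*\in\Phi_t(B)$.

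**Lemma 4:** Let $x^*$ be regular over $K$. Suppose that a nonempty subtuple lies in $D(t)$, for a $K$-family $D$ whose mass is bounded as $s\to\infty$. Then some nonempty subtuple lies in $a_t(Y)$ for a frame defined over $K$.

**Proof:** Pass to a minimal subtuple with the assumed property, and let $m$ be its length. Take a chart inside $D$, with the adapted choice. Let $g$ be the minor of $\Phi_s$ in the $dm$ variables $(y,v)$. Every other minor of $\Phi_s$ is a constant multiple of some $(\log s)^jg$.

Suppose that all exponents of $g$ have weight greater than $m$ at $w^*$. Then the $K$-definable function $\sup_Bs^m|g|$ tends to $0$, so it is negligible at $t$. By (2), $\Phi_t(B)$ has negligible mass, contrary to (R1). Hence some exponent $\alpha$ satisfies $\langle\alpha,w^*\rangle\le m$.

If $r\ge2$, replace $\sigma$ by a rational polytope of dimension $r-1$ on which $\langle\alpha,w\rangle\le m$. The minor in the variables $(y,w)$ is a nonzero multiple of $(\log s)^{r-1}g$, so it is large. By (8), this contradicts the bounded mass of $D$.

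Thus $r=1$, and there are no variables $v,w$. Put $a_s(y)=\phi(y,s^{-1/\beta})$. By (8), the determinant of $Da_s$ is not large. By minimality and (9), each nonempty proper $I$ has a large minor $M_I$. Therefore
$$s^m\det Da_s=g_0(y)+O(s^{-1/\beta}),\qquad s^{|I|}M_I=s^{c_I}\big(g_I(y)+O(s^{-1/\beta})\big),$$
where $c_I>0$ and $g_0,g_I$ are nonzero Nash functions over $K$. Their values at $y^*$ are units. By (R2), these values exceed some positive $\kappa\in K$ in absolute value. Let $Y$ be the part of $\bar O$ on which $|g_0|$ and all $|g_I|$ are at least $\kappa$. Principle (P) now gives (6). ∎

**Lemma 5:** Let $x^*\in W(t)$ be regular over $K$, where $W$ is a $K$-family. Let $H_1(s,x),\dots,H_l(s,x)$ be $K$-definable simplices in a fixed standard cube, such that each $H_j(t,x^*)$ has moderate mass. Then at least one of the following holds.

(i) A nonempty subtuple of $x^*$ lies in $a_t(Y)$ for a frame over $K$.

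(ii) Some $H_j(t,x^*)$ is contained in $a_t(Y)$ for a frame of order one over $K$.

(iii) With probability tending to $1$ as $s\to\infty$, $\eta_s$ contains a tuple $x\in W(s)$ with no other point in $\bigcup_jH_j(s,x)$.

**Proof:** Using (R2), shrink $W$ so that the mass of each $H_j$ is either at most $s^{-c}$ throughout $W(s)$, or lies in $[1/R_0,R_0]$ throughout, with $R_0\in K$. Apply Lemma 3 with $f$ the list of all vertices, and make the adapted choice. Suppose that (i) and (ii) fail. By (8), (9) and Lemma 4, every nonempty subtuple of $\xi_s$ is diffuse. To apply Lemma 1, it remains to check the overlap condition for a simplex $H=H_j$ of the second kind.

Let $\Delta(x,x')$ be the largest volume of a simplex whose vertices are among those of $H(s,x)$ and $H(s,x')$. In the chart, $\Delta$ is the maximum of finitely many functions $|g(y,z,y',z')|$ with $g$ Nash. Since $z^\beta=(z')^\beta=1/s$, we merge the terms of $g$ whose exponents $(\alpha,\alpha')$ differ by a multiple of $(\beta,-\beta)$. After this merging, (7) holds on $B\times B$, with weights $\langle\alpha,w\rangle+\langle\alpha',w'\rangle$.

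Take $\sigma$ so small that any weight different from $1$ at $(w^*,w^*)$ stays on the same side of $1$ on $\sigma^2$. Every other weight equals $1+\langle\alpha,w-w'\rangle$. Interchanging the two simplices then gives an exponent of weight $1-\langle\alpha,w-w'\rangle$. Hence either all weights are at least $1$ on $\sigma^2$, or some weight is below $1$ at almost every $(w,w')$.

In the first case, $s\Delta$ is bounded on $\Phi_s(B)^2$ by an element of $K$, for all $s\ge t$. Choose a $K$-definable point $x'(s)\in\Phi_s(B)$. By Cramer's rule, $H(t,x^*)$ lies in a dilate of $H(t,x'(t))$ about its centroid, by a factor in $K$. The mass of the same dilate of $H(s,x'(s))$ is a $K$-definable function with a positive finite limit. By (P), its affine parametrization by the standard simplex is a frame of order one. This gives (ii), which we excluded.

So the second case holds, and $s\Delta(\xi_s,\xi_s')\to\infty$ in probability by (7). Suppose that $H(s,x)\cap H(s,x')$ has mass at least $\delta$. Then it contains a simplex of mass at least $c_d\delta$. By Cramer's rule, the barycentric coordinates of all $2d+2$ vertices with respect to this simplex are at most $R_0/(c_d\delta)$ in absolute value. This bounds $s\Delta(x,x')$ independently of $s$. Hence the mass of the overlap tends to $0$ in probability, and Lemma 1 gives (iii). ∎

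#### Step 5: Transporting a witness

A *program* consists of a standard finite number of rounds. A round is specified by frame constants $R,c$ and a finite list of formulas over a constant field $K_0$. The formulas have slots for further parameters.

To run a round at intensity $s\ge t$, fill the slots in all possible ways with *labels* of blocks found in earlier rounds. Whenever the result is a frame with constants $R,c$, perform one exploration step. The family of that step consists of the $m$-point sets listed by $a_s(y)$, $y\in Y$, that belong to no earlier family. The label of a block is the lexicographically least of the finitely many $y$ that produce it.

The steps are ordered by a fixed rule that depends only on the formulas and labels. We cap the number of steps in each round by a moderate number, and pad with empty steps. The expected number of earlier labels is moderate, so the cap can be chosen to be exceeded with infinitesimal probability.

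The *record* is the list of labels obtained at each step. It determines the frames used, and hence the sets $Z(s)$ and $V(s)$ for every $s\ge t$. Each point of $Z(s)$ is a definable function of $s$ and boundedly many labels. By (6), Lemma 2 applies with a negligible $\epsilon$, uniformly in $s\ge t$.

**Lemma 6:** Let $K_1\supset K_0$ be a nonrandom constant field. In the ideal exploration at $t$, a.s. any finitely many labels generate with $K_1$ a field of moderate numbers. Also, the ideal records at $t$ and at any $s\ge t$ are within infinitesimal total variation distance.

**Proof:** Take constants $R,c$ that are valid for all rounds. For each step and each $m\le k$, take an independent unit Poisson process on $[-R,R]^{dm}\times[0,R]$. At intensity $s$, accept a point $(y,h)$ if $y\in Y$, if $h\le J_s(y)$, and if $y$ passes the tests of distinctness, minimality and exclusion from each earlier family. By change of variables, this produces the ideal record.

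Let $Q$ be a nonzero polynomial over $K_1$, and let $\delta>0$ be standard. The nonzero coefficients of $Q$ are units, so $\{|Q|\le t^{-\delta}\}$ has negligible volume in a cube of moderate side. There are moderately many processes, and countably many pairs $(Q,\delta)$ suffice. Hence a.s. every such $Q$ takes unit values at the $y$-coordinates of distinct points. This proves the first assertion.

On this event, (P) shows that each test has the same outcome for all $s\ge t$. Moreover, a.s. no point considered has $|h-J_t(y)|\le t^{-c}$. By (6) and induction on the steps, the two records agree. ∎

Call a record *good* if the probability that $Z(s)\cup(\eta_s'\setminus V(s))$ has a witness tends to $1$ as $s\to\infty$. This is an internal property of the record. Before the first round and after each round, we stop the program if its record is good.

**Lemma 7:** For each standard $\varepsilon>0$, some program run on $\eta_t$ reaches a good record with probability at least $p(t)-\varepsilon$.

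**Proof:** When $\eta_t$ has a witness, let $x^*$ be the lexicographically least one. The expected number of witnesses with $t|U(x)|>(k+1)\log t$ is infinitesimal. So a.s. every $S_j(x^*)$ has moderate mass.

We construct the rounds successively. Call the point $x_i^*$ *settled* if it has been found. Call the simplex $S_j(x^*)$ *settled* if it lies in $a_t(Y)$ for a frame of order one that has already been used. Let $x^\circ$ be the tuple of unsettled points.

By cell decomposition, we can choose internally a tuple $u$ of boundedly many labels, and a family $W$ defined over $K_0(u)$, such that $x^\circ\in W(t)$ and the following holds. If $s\ge t$ and a member of $W(s)$ is completed to a $k$-tuple $x$ by the settled points at intensity $s$, then
$$x\in\mathcal W,\qquad S_j(x)\subset V(s)\text{ for settled }j,\qquad U(x)\cap Z(s)=\emptyset.\tag{10}$$
We build the first two conditions into the definition of $W$. The third holds at $t$ by the choice of the cell. It then holds a.s. for all $s\ge t$, by Lemmas 2(a) and 6 and by (P) applied to each point of $Z$.

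We next enlarge $K_0$ to make $x^\circ$ regular. Given countably many internal random variables $X_j$, there is a nonrandom moderate $R$ that a.s. bounds each of them that is moderate. To see this, let $b_j$ be the Loeb probability that $X_j$ is moderate. Then $\mathbf P(|X_j|\le t^{1/n})\ge b_j-1/n$ for every standard $n$. By saturation, this holds for one infinite $n$ and all $j$, and we take $R=t^{1/n}$.

Apply this to the values at $(t,u,x^\circ)$ of all $K_0$-definable functions. The resulting $R$ exceeds every element of $K_0$, so the real closure of $K_0(R)$ is a constant field. Repeat the procedure countably often, and let $K_1$ be the union of the fields obtained. By Lemmas 2(a) and 6, the real closure $K$ of $K_1(u)$ is a.s. a constant field. Condition (R2) holds by construction. Condition (R1) follows from Lemma 2(c), by a union bound over the moderately many tuples of labels for each of countably many formulas.

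Apply Lemma 5 to $x^\circ$ and the unsettled simplices. Suppose first that (iii) holds. The event $\eta_s'\cap V(s)=\emptyset$ has probability bounded below independently of $s$. Conditioning on it shows that (iii) also holds for $\eta_s'\setminus V(s)$. By (10), the resulting tuple completes to a witness in $Z(s)\cup(\eta_s'\setminus V(s))$. So the record is good.

Otherwise (i) or (ii) holds. The frame is then given by one of countably many formulas over $K_1$, with $u$ in its slots and with constants that may be taken in $K_1$. Finitely many formulas, with common constants, suffice outside an event of probability less than $\varepsilon/(k+q+1)$. They form the next round, and $K_1$ replaces $K_0$.

In case (ii), this round settles a new simplex. In case (i), either a point of the subtuple is found before the relevant step, or the subtuple is found as a block at that step. So a new point is settled. There are only $k+q$ points and simplices. After at most $k+q$ rounds, only (iii) remains possible. ∎

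To finish, take the program of Lemma 7, with constants $L,R$ as in Lemma 2. Let $\mathcal G_s$ be the set of final records for which $Z(s)\cup(\eta_s'\setminus V(s))$ has a witness with probability at least $1-\varepsilon e^{-LR}$. Every good record belongs to $\mathcal G_s$ for all large $s$. Hence, for all large $s$, the real record at $t$ lies in $\mathcal G_s$ with probability at least $p(t)-2\varepsilon$.

By Lemmas 2(a) and 6, the same holds for the ideal record at $s$, up to an infinitesimal. Lemma 2(b) gives $p(s)\ge p(t)-4\varepsilon$. Since $\varepsilon$ is arbitrary, (5) follows. ∎

### Proof of Theorem 3

Put
$$\delta_i(x)=\|x-\mathsf y_i\|^2-\min_j\|x-\mathsf y_j\|^2,\qquad Q(z)=\sum_{i<j}\lambda_i(z)\lambda_j(z)e_{ij}.$$
Since $\|z-x\|^2=\sum_i\lambda_i(z)\|x-\mathsf y_i\|^2-Q(z)$, we have $z\in N_S(x)$ exactly when $\sum_i\lambda_i(z)\delta_i(x)<Q(z)$.

Let $A_{i,n}$ be the minimum of $Q/\lambda_i$ over the sample. This ratio is at least $\sum_{j\ne i}\lambda_je_{ij}$, and is asymptotic to that sum near $\mathsf y_i$. For small $a$, the sum is below $a$ with probability $a^d/\prod_{j\ne i}e_{ij}$. Around distinct fixed points, the sample rescaled by $n^{1/d}$ converges to independent Poisson processes. Hence $(n^{1/d}A_{i,n})_i$ converges in distribution to $(A_i)_i$.

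Let $\kappa=\min_{i\ne j}e_{ij}/(d+1)$. If $\lambda_i$ is the largest coordinate of a sample point $z$, then $Q(z)\ge\kappa(1-\lambda_i(z))$. Therefore
$$\sum_j\lambda_j(z)\delta_j(x)\le Q(z)\Big(\frac{\delta_i(x)}{A_{i,n}}+\frac{\max_j\delta_j(x)}{\kappa}\Big).\tag{11}$$

Write $\Gamma(a)=\{x:\delta_i(x)<a_i\text{ for all }i\}$. The set of $x$ whose ball contains the whole sample lies in $\Gamma((A_{i,n})_i)$. By (11), it contains $\Gamma(((1-\varepsilon)A_{i,n})_i)$ with probability tending to $1$.

On the Voronoi cell of $\mathsf y_j$, the map $x\mapsto(\delta_i(x))_{i\ne j}$ is affine, with determinant $\pm2^dd!\,|T|$. Thus
$$|\Gamma(a)|=\frac{\sum_j\prod_{i\ne j}a_i}{2^dd!\,|T|},$$
and $\Gamma(a)$ shrinks to the circumcenter as $a\to0$. If the circumcenter is interior, the Poisson limit there gives $\mathbf P(\gamma_n>1)\to\pi(T)$. If it lies outside $T$, then $\mathbf P(\gamma_n>1)\to1$.

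Suppose that the circumcenter is interior, and fix a small $b<\kappa/2$. By the volume formula, with probability tending to $1$ the sample contains a point $x$ with $\delta_0(x)<b$ and $\delta_i(x)<n^{-1/d}/\log n$ for $i\ge1$. It also contains a point $x'$ with $\delta_0(x')=0$ and $\max_i\delta_i(x')<b$. By (11), these two points dominate the sample with probability tending to $1$.

Finally, let $T$ be a triangle that is obtuse at $\mathsf y_0$. At the midpoints of $\mathsf y_0\mathsf y_1$ and $\mathsf y_0\mathsf y_2$, the vector $\delta$ equals $(0,0,b_2)$ and $(0,b_1,0)$ respectively, with $b_1,b_2>0$. The closed discs with these edges as diameters cover $T$. Hence $\min(\lambda_1b_1,\lambda_2b_2)\le Q$ on $T$.

Moving each midpoint into $T$ along the perpendicular bisector decreases its nonzero $\delta_i$. So, for a small $\varepsilon>0$ and with probability tending to $1$, there are sample points with
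$$\delta(x)\le(n^{-3/4},n^{-3/4},(1-\varepsilon)b_2),\qquad\delta(x')\le(n^{-3/4},(1-\varepsilon)b_1,n^{-3/4}).$$
Together they catch every $z$ with $\varepsilon Q(z)>n^{-3/4}$. With probability tending to $1$, this includes the whole sample. ∎

### Proof of Theorem 4

If $\tau>1$, every point near the centroid has proximity region $T$. If $\tau<1$, a region that comes within $\varepsilon$ of the boundary has diameter $O(\varepsilon)$. With probability tending to $1$, at least a constant multiple of $1/\varepsilon$ regions are then needed.

Let $\tau=1$, and put $a_j(x)=\lambda_j(x)-\min_i\lambda_i(x)$. Then $x$ catches $z$ exactly when $a(x)\le\lambda(z)$ coordinatewise. For uniform $x$, one coordinate of $a$ is zero, and the other two are uniform on $\{u,v\ge0,\ u+v\le1\}$.

*Lower bound.* By union bounds, the following two statements hold with probability tending to $1$.

- At every sample point, the product of the two nonzero coordinates of $a$ is at least $1/(n\log^2n)$.
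- Every dominating pair leaves uncovered a region of probability at most $3\log n/n$.

Let $a,a'$ belong to a dominating pair. Some index $j$ has both $a_j$ and $a_j'$ positive, say with $a_j\le a_j'$. The strip $\{\lambda_j<a_j\}$ is uncovered, so $a_j=O(\log n/n)$. The other nonzero coordinate $a_l$ is then at least a constant times $\log^{-3}n$. Each set $\{\lambda_l<a_l,\ \lambda_i<a_i'\}$ is also uncovered, so $a_i'=O(\log^4n/n)$ for every $i$. This contradicts the first statement.

*Upper bound.* Fix $\varepsilon>0$ and read indices modulo $3$. For each $\theta\in[n^{-2/3},n^{-1/3}]$ that is a power of two, consider the three sets
$$\{a_i=0,\ \theta/2<a_{i+1}\le\theta,\ a_{i+2}\le\varepsilon/(n\theta)\},\qquad i=0,1,2.$$
All of these sets are essentially disjoint, and each has probability $\varepsilon/(3n)$. The number of values of $\theta$ tends to infinity. So, with probability tending to $1$, all three sets are occupied for some $\theta$.

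Take the least such $\theta$ and one sample point from each of its sets. A point whose largest coordinate is $\lambda_i$ is caught unless both $\lambda_{i+2}<\theta$ and $\lambda_{i+1}<\varepsilon/(n\theta)$. These three corner regions have total probability at most $6\varepsilon/n$. Given the sample points in the sets above, they are empty with probability at least $1-7\varepsilon$ for large $n$. Letting $\varepsilon\to0$ gives $\mathbf P(\gamma_n\le3)\to1$. ∎
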